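# A short proof of the second order conditions for temporally sparse infinite horizon control problems with norm constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second order optimality conditions of Casas and Kunisch for an infinite horizon semilinear parabolic control problem with an $L^1$ cost and $L^p$ constraints are given a short proof. The elliptic operator is assumed to be coercive uniformly in time. As in their work, sufficiency is proven for $p=2$ and $p=\infty$, and necessity for $2\le p\le\infty$. Beyond the known regularity of the state and the adjoint state, sufficiency requires one energy estimate and one inequality for feasible directions. Every growth constant below the coercivity constant of the second order condition is obtained. Necessity is proven without a density argument.

**Keywords:** semilinear parabolic equation, infinite horizon, sparse controls, second order optimality conditions, quadratic growth

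## 1. Introduction

This note concerns the control problem

$$
(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}} J(u):=F(u)+\alpha j(u),
$$

where $\alpha>0$ and

$$
F(u)=\frac12\int_Q (y_u-y_d)^2\,dx\,dt,\qquad j(u)=\sum_{i=1}^m\int_0^\infty|u_i|\,dt,
$$

$$
\mathcal U_{ad}=\{u\in\mathcal U:\ \|u_i\|_{L^p(0,\infty)}\le\gamma_i,\ 1\le i\le m\}.
$$

Here $\mathcal U=L^1(0,\infty)^m\cap L^p(0,\infty)^m\subset L^2(0,\infty)^m$, $2\le p\le\infty$, and $0<\gamma_i<\infty$. The state $y_u$ solves

$$
\begin{cases}
\partial_t y+Ay+f(x,t,y)=g+Bu &\text{in } Q=\Omega\times(0,\infty),\\
\partial_{n_A}y=0 \text{ on } \Sigma=\partial\Omega\times(0,\infty), & y(0)=y_0 \text{ in }\Omega,
\end{cases}\tag{1.1}
$$

with $Bu=\sum_i u_i(t)\psi_i(x)$ and $Ay=-\sum_{i,k}\partial_{x_k}(a_{ik}\partial_{x_i}y)+a_0y$.

Problem (P) was analyzed by Casas and Kunisch (2024), cited below as [CK]. The factor $\frac12$ in $F$ is the one used in their derivative formulas. Their main result, Theorem 4.5, treats a stationary control $\bar u$ for $p=2$. It states that $J$ grows quadratically with respect to the state if the Hessian of the Lagrangian is coercive, in the norm of the linearized state, on an extended critical cone. We reprove it as Theorem 4.2. We also reprove its version for $p=\infty$ and the necessary conditions, which are Theorems 4.12, 4.4 and 4.11 of [CK]. The coercivity of $A$, which is implicit in [CK], is made explicit here; see Remark 2.3.

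The argument is simpler in four respects.

1. The infinite horizon estimate for the linearized equation is imported in [CK] from Casas and Kunisch (2023, Theorem A.3). Here it takes a few lines, because the coefficient in Gronwall's inequality is integrable on $(0,\infty)$.
2. The multipliers come from one application of Hölder's inequality on $(0,\infty)$. The analysis of sparsity, continuity and switch-off times that leads to them in [CK] (Corollaries 3.4–3.6 and Proposition 4.1) is not needed.
3. The nonlinearity and the constraints are treated separately. The first enters through an expansion of $F$, which replaces Lemmas 4.6 and 4.7 of [CK]. The second enter through an inequality without remainder terms. The two are combined once, at the end. If $\delta$ is the constant in the second order condition, this gives every growth constant $\kappa<\delta$, whereas the proof in [CK] gives $\kappa=\delta/8$.
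4. For necessity, [CK] constructs $C^2$ curves for special directions, differentiates them twice, and then approximates a general critical direction. We use one curve for every critical direction, and it only has to be accurate to first order.

Several ideas come from earlier work. Expanding $F$ through the adjoint equation, without intermediate controls, is due to [CK, (4.16)], and that paper also uses the equality case of Hölder's inequality on finite intervals. Coercivity in the linearized state, and the principle that the first derivative dominates outside an extended cone, were developed by Casas (2012), Casas and Tröltzsch (2016), and Casas and Mateos (2020). Inequalities joining the first and second variations, like (4.9) below, serve as hypotheses in Casas, Domínguez Corella and Jork (2023) and Domínguez Corella, Jork and Veliov (2023). Expanding a Lagrangian along feasible curves is classical; see Bonnans and Shapiro (2000, Chapter 3). Later infinite horizon results, for monotone nonlinearities and other constraints, are due to Casas and Jork (2026) and Khanh (2026).

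Section 2 contains the linear estimate and the expansion of $F$. The multipliers are identified in Section 3, and the second order conditions are proven in Section 4.

## 2. Analysis of the linearized state equation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(Q)$, and $\|\cdot\|_q$ for the norm of $L^q(0,\infty)$. The arguments $(x,t)$ of $f$ are omitted, and primes on $f$ denote derivatives in $y$. As usual, $W(0,T)$ consists of the $y\in L^2(0,T;H^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^1(\Omega)^*)$, and $Q_T=\Omega\times(0,T)$.

**Assumption 2.1** *The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain, and $y_0,\psi_i\in L^\infty(\Omega)$. Each of $g$ and $y_d$ lies in $L^2(Q)\cap L^r(0,\infty;L^s(\Omega))$ for some exponents with $\frac1r+\frac n{2s}<1$.*

*The function $f$ is measurable in $(x,t)$ and of class $C^2$ in $y$. There are $\delta_f\in[0,1)$ and $M_f>0$ such that, uniformly for almost all $(x,t)$,*

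$$f(0)=0,\qquad f'(0)\ge-\delta_fa_0,\tag{2.1}$$

$$f(y)y\ge0\ \text{ and }\ f'(y)\ge0\quad\text{for }|y|>M_f,\tag{2.2}$$

$$\text{on bounded intervals, } f',f''\text{ are bounded and } f''\text{ is uniformly continuous.}\tag{2.3}$$

*The coefficients $a_{ik},a_0$ belong to $L^\infty(Q)$, the matrix $(a_{ik})$ is uniformly elliptic, $a_0\ge0$, and for some $\Lambda_A>0$*

$$\langle A(t)z,z\rangle\ge\Lambda_A\|z\|_{H^1(\Omega)}^2\quad\text{for all } z\in H^1(\Omega)\text{ and a.a. }t>0.\tag{2.4}$$

Let $\mathcal A=\{u\in L^2(0,\infty)^m: y_u\in L^2(Q)\}$. Throughout, we fix $\bar u\in\mathcal A$ and put $\bar y=y_{\bar u}$. We use three well-posedness results of Casas and Kunisch (2023, 2025), in the form in which they are recalled in [CK, Section 2 and (3.3)].

**(R1)** For $u\in L^2(0,\infty)^m$, equation (1.1) has a unique solution that belongs to $W(0,T)\cap L^\infty(Q_T)$ for all $T<\infty$. If $u\in\mathcal A$, then $y_u\in W(0,\infty)\cap L^\infty(Q)$.

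**(R2)** There is a unique $\bar\varphi\in W(0,\infty)\cap L^\infty(Q)$ with

$$-\partial_t\bar\varphi+A^*\bar\varphi+f'(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\qquad\partial_{n_{A^*}}\bar\varphi=0\ \text{ on }\Sigma.$$

**(R3)** The set $\mathcal A$ is open in $L^2(0,\infty)^m$, and $u\mapsto y_u$ is continuous from $\mathcal A$ to $L^\infty(Q)$.

The first two provide the objects that appear in the optimality conditions. The third is used only for necessity.

For $h\in L^2(Q)$, let $Sh$ be the solution of

$$\partial_tz+Az+f'(\bar y)z=h\ \text{ in }Q,\qquad\partial_{n_A}z=0\ \text{ on }\Sigma,\qquad z(0)=0.\tag{2.5}$$

Since the coefficients are bounded, it exists and is unique in $W(0,T)$ for every $T<\infty$.

**Lemma 2.2** *The operator $S$ is bounded on $L^2(Q)$, and*

$$(\bar y-y_d,Sh)=(\bar\varphi,h)\quad\forall h\in L^2(Q).\tag{2.6}$$

*Proof.* Put $z=Sh$ and $c=(1-\delta_f)\Lambda_A$. By (2.1) and (2.4),

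$$\langle Az,z\rangle+\int_\Omega f'(0)z^2\,dx\ge(1-\delta_f)\langle Az,z\rangle\ge c\|z\|^2_{H^1(\Omega)}.$$

Moreover, $|f'(\bar y)-f'(0)|\le C|\bar y|$ by (2.3). Testing (2.5) with $z$ and using $H^1(\Omega)\subset L^4(\Omega)$ therefore gives

$$\frac12\frac d{dt}\|z\|_{L^2(\Omega)}^2+c\|z\|_{H^1(\Omega)}^2\le\Big(C'\|\bar y\|_{H^1(\Omega)}\|z\|_{L^2(\Omega)}+\|h\|_{L^2(\Omega)}\Big)\|z\|_{H^1(\Omega)}.$$

By Young's inequality,

$$\frac d{dt}\|z\|_{L^2(\Omega)}^2+c\|z\|_{H^1(\Omega)}^2\le k(t)\|z\|_{L^2(\Omega)}^2+\frac2c\|h\|_{L^2(\Omega)}^2,$$

where $k(t)=\frac{2C'^2}{c}\|\bar y(t)\|^2_{H^1(\Omega)}$. By (R1), $k\in L^1(0,\infty)$. Multiply by $\exp(-\int_0^tk)$, which lies between $e^{-\|k\|_1}$ and $1$, and integrate over $(0,T)$. Letting $T\to\infty$ yields $\|z\|^2\le2c^{-2}e^{\|k\|_1}\|h\|^2$.

Next, integration by parts gives

$$\int_{Q_T}\big[\bar\varphi h-(\bar y-y_d)z\big]\,dx\,dt=\int_\Omega\bar\varphi(T)z(T)\,dx.$$

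The left side converges as $T\to\infty$, and the right side is an integrable function of $T\in(0,\infty)$. Hence the limit is zero. ∎

**Remark 2.3** In place of (2.4), [CK] writes $a_0\not\equiv0$. If $a_0$ is independent of $t$, this is equivalent to (2.4) by Poincaré's inequality. For time dependent $a_0$, some uniformity has to be understood in [CK] as well. Indeed, take $f=g=0$, $y_0=0$, $m=1$, $\psi_1=1$, $\bar u=0$, and $A=-\Delta+\chi_{(0,1)}(t)$. Then $S(B\chi_{(1,2)})=1$ for $t\ge2$. So $\mathcal A$ is not open, and the derivatives in the second order conditions do not exist.

We use (2.4) only to bound $S$. All results below thus hold whenever (R1)–(R3) hold and $S$ is bounded on $L^2(Q)$. The proofs in [CK] use each of these properties, the last one in their Lemma 4.6.

Set

$$z_v=S(Bv),\qquad\bar\phi_i(t)=\int_\Omega\bar\varphi(t)\psi_i\,dx,\qquad H=1-f''(\bar y)\bar\varphi\in L^\infty(Q),$$

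$$F'(\bar u)v=(\bar\varphi,Bv)=\sum_{i=1}^m\int_0^\infty\bar\phi_iv_i\,dt,\qquad F''(\bar u)v^2=(Hz_v,z_v).$$

These are the derivatives of [CK, (3.1) and (3.2)]. For our purposes the formulas may be taken as definitions.

**Lemma 2.4** *Let $u\in\mathcal A$, $v=u-\bar u$, and $w=y_u-\bar y$. As $\|w\|_{L^\infty(Q)}\to0$, uniformly in $u$,*

$$\|z_v-w\|=o(\|w\|),\qquad F(u)-F(\bar u)=F'(\bar u)v+\tfrac12F''(\bar u)v^2+o(\|w\|^2).\tag{2.7}$$

*Proof.* Let $R=f(y_u)-f(\bar y)-f'(\bar y)w$. Taylor's formula and (2.3) give

$$R=\big(\tfrac12f''(\bar y)+o(1)\big)w^2\quad\text{uniformly in }Q.$$

In particular, $\|R\|=o(\|w\|)$. Subtracting the two state equations shows that $w=z_v-SR$, so the first assertion follows from Lemma 2.2. By (2.6),

$$
\begin{aligned}
F(u)-F(\bar u)&=(\bar y-y_d,w)+\tfrac12\|w\|^2=(\bar\varphi,Bv-R)+\tfrac12\|w\|^2\\
&=F'(\bar u)v+\tfrac12(Hw,w)+o(\|w\|^2).
\end{aligned}
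$$

Finally, $(Hw,w)-(Hz_v,z_v)=(H(w-z_v),w+z_v)=o(\|w\|^2)$. ∎

## 3. First order conditions and multipliers for (P)

From now on, $\bar u\in\mathcal U_{ad}\cap\mathcal A$ is *stationary*. This means that there are measurable functions $\bar\lambda_i$ with $|\bar\lambda_i|\le1$ and $\bar\lambda_i\bar u_i=|\bar u_i|$ such that $\bar\eta_i=\bar\phi_i+\alpha\bar\lambda_i$ satisfies

$$\int_0^\infty\bar\eta_i(\xi-\bar u_i)\,dt\ge0\quad\forall\xi\in L^1(0,\infty)\cap L^p(0,\infty)\text{ with }\|\xi\|_p\le\gamma_i.\tag{3.1}$$

This is condition (3.6) of [CK]. Local minimizers are understood to have finite cost and to be local in the norm of $\mathcal U$. They are stationary by [CK, Theorem 3.3].

For $v\in\mathcal U$, the directional derivative $J'(\bar u;v)=F'(\bar u)v+\alpha j'(\bar u;v)$ equals

$$J'(\bar u;v)=\sum_{i=1}^m\int_0^\infty\bar\eta_iv_i\,dt+\alpha\sum_{i=1}^m\int_{\{\bar u_i=0\}}\big(|v_i|-\bar\lambda_iv_i\big)\,dt.\tag{3.2}$$

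The integrands in the second sum are nonnegative.

**Lemma 3.1** *The numbers $\bar\mu_i=\gamma_i\|\bar\eta_i\|_{p'}$, where $\frac1p+\frac1{p'}=1$, are finite. If $p<\infty$, then*

$$\bar\eta_i=-\beta_i|\bar u_i|^{p-2}\bar u_i\quad\text{with}\quad\beta_i=\bar\mu_i/\gamma_i^p,$$

*and $\beta_i>0$ implies $\|\bar u_i\|_p=\gamma_i$. If $p=\infty$, then $\bar\eta_i\bar u_i=-\gamma_i|\bar\eta_i|$ almost everywhere.*

*Proof.* Taking the infimum in (3.1) over all admissible $\xi$ of bounded support gives $\bar\mu_i\le-\int_0^\infty\bar\eta_i\bar u_i\,dt$. This is finite, since $\bar\eta_i$ is bounded and $\bar u_i$ is integrable. By Hölder's inequality,

$$\bar\mu_i\le-\int_0^\infty\bar\eta_i\bar u_i\,dt\le\|\bar\eta_i\|_{p'}\|\bar u_i\|_p\le\bar\mu_i,$$

so equality holds throughout. If $p<\infty$ and $\bar\eta_i\ne0$, this forces $\|\bar u_i\|_p=\gamma_i$ and $-\bar\eta_i=b|\bar u_i|^{p-2}\bar u_i$ for some $b>0$. Integrating against $\bar u_i$ gives $b=\beta_i$. The case $\bar\eta_i=0$ is trivial. If $p=\infty$, the nonnegative function $\gamma_i|\bar\eta_i|+\bar\eta_i\bar u_i$ has integral zero. ∎

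## 4. Second order conditions for (P)

### 4.1. Case I: integral constraints, $2\le p<\infty$

Put

$$I_0=\{i:\|\bar u_i\|_p=\gamma_i\},\qquad I_+=\{i:\beta_i>0\}\subset I_0,\qquad N_i(v)=\int_0^\infty|\bar u_i|^{p-2}\bar u_iv_i\,dt.$$

Lemma 3.1 gives

$$\int_0^\infty\bar\eta_iv_i\,dt=-\beta_iN_i(v).\tag{4.1}$$

The smooth part of the Lagrangian is $\mathcal F(u)=F(u)+\frac1p\sum_i\beta_i\|u_i\|_p^p$. Its Hessian, written $\frac{\partial^2\mathcal F}{\partial u^2}(\bar u,\bar\mu)$ in [CK], is

$$\mathcal F''(\bar u)v^2=F''(\bar u)v^2+(p-1)\sum_{i\in I_+}\beta_i\int_0^\infty|\bar u_i|^{p-2}v_i^2\,dt,\tag{4.2}$$

with $|\bar u_i|^{p-2}=1$ if $p=2$. The critical cone is

$$C_{\bar u}=\{v\in\mathcal U: J'(\bar u;v)=0,\ N_i(v)\le0\ \ \forall i\in I_0\}.$$

**Theorem 4.1** *Let Assumption 2.1 hold and $2\le p<\infty$. If $\bar u$ is a local minimizer of* (P), *then $\mathcal F''(\bar u)v^2\ge0$ for all $v\in C_{\bar u}$.*

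*Proof.* Let $v\in C_{\bar u}$. By (4.1), every summand in (3.2) is nonnegative, and hence zero. Thus $N_i(v)=0$ for $i\in I_+$, and $|v_i|=\bar\lambda_iv_i$ a.e. on $\{\bar u_i=0\}$. For $\rho>0$ define

$$v_i^\rho(t)=\begin{cases}0&\text{if }0<|\bar u_i(t)|<\rho|v_i(t)|,\\ v_i(t)&\text{otherwise,}\end{cases}\qquad\tilde u^\rho=\bar u+\rho v^\rho.\tag{4.3}$$

Then $|\tilde u_i^\rho|=\bar\lambda_i\tilde u_i^\rho$, and $v^\rho\to v$ in $\mathcal U$ as $\rho\to0$ by dominated convergence. Since $\|\cdot\|_p^p$ is of class $C^2$ on $L^p(0,\infty)$,

$$\frac1p\big(\|\bar u_i+h_i\|_p^p-\|\bar u_i\|_p^p\big)=N_i(h)+\frac{p-1}2\int_0^\infty|\bar u_i|^{p-2}h_i^2\,dt+o(\|h_i\|_p^2).\tag{4.4}$$

In particular, $\|\tilde u_i^\rho\|_p^p=\|\bar u_i\|_p^p+p\rho N_i(v)+o(\rho)$.

If $i\in I_0$ and $N_i(v)=0$, let $u_i^\rho$ be $\tilde u_i^\rho$ multiplied by $\gamma_i/\|\tilde u_i^\rho\|_p=1+o(\rho)$. For all other $i$, we have $\|\tilde u_i^\rho\|_p<\gamma_i$ for small $\rho$, and we put $u_i^\rho=\tilde u_i^\rho$. Then

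$$u^\rho\in\mathcal U_{ad},\qquad|u_i^\rho|=\bar\lambda_iu_i^\rho,\qquad h^\rho:=u^\rho-\bar u=\rho v+o(\rho)\ \text{ in }\mathcal U.$$

It follows that $j(u^\rho)-j(\bar u)=\sum_i\int_0^\infty\bar\lambda_ih_i^\rho\,dt$. By (R3), Lemma 2.4 applies to $u^\rho$. Its first assertion gives $\|y_{u^\rho}-\bar y\|=O(\rho)$, and its second gives

$$0\le J(u^\rho)-J(\bar u)=\sum_{i=1}^m\int_0^\infty\bar\eta_ih_i^\rho\,dt+\frac{\rho^2}2F''(\bar u)v^2+o(\rho^2).\tag{4.5}$$

For $i\in I_+$, the left side of (4.4) vanishes at $h=h^\rho$. Hence

$$-N_i(h^\rho)=\frac{p-1}2\rho^2\int_0^\infty|\bar u_i|^{p-2}v_i^2\,dt+o(\rho^2).$$

By (4.1) and (4.2), the right side of (4.5) is therefore $\frac{\rho^2}2\mathcal F''(\bar u)v^2+o(\rho^2)$. Divide by $\rho^2$ and let $\rho\to0$. ∎

We turn to the main result. For $p=2$ and $\tau>0$, the extended cone of [CK] is

$$
C_{\bar u}^\tau=\big\{v\in\mathcal U:\ J'(\bar u;v)\le\tau\|z_v\|,\ \ N_i(v)\le0\ \ \forall i\in I_0,\ \ N_i(v)\ge-\tau\|z_v\|\ \ \forall i\in I_+\big\}.
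$$

**Theorem 4.2** *Let Assumption 2.1 hold and $p=2$. Let $\bar u\in\mathcal U_{ad}\cap\mathcal A$ be stationary, and suppose that for some $\delta,\tau>0$*

$$\mathcal F''(\bar u)v^2\ge\delta\|z_v\|^2\quad\forall v\in C_{\bar u}^\tau.\tag{4.6}$$

*Then for every $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that*

$$J(\bar u)+\frac\kappa2\|y_u-\bar y\|^2\le J(u)\quad\forall u\in\mathcal U_{ad}\text{ with }\|y_u-\bar y\|+\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon.\tag{4.7}$$

*Proof.* Let $u\in\mathcal U_{ad}$, $v=u-\bar u$, and $D=J'(\bar u;v)$. For $i\in I_0$, expanding $\|\bar u_i+v_i\|_2^2\le\|\bar u_i\|_2^2$ gives $-2N_i(v)\ge\|v_i\|_2^2\ge0$. Hence, by (3.2) and (4.1),

$$D\ge\sum_{i\in I_+}\beta_i|N_i(v)|\ge\frac12\sum_{i\in I_+}\beta_i\|v_i\|_2^2.\tag{4.8}$$

Let $\nu=\min(\{1\}\cup\{\beta_i:i\in I_+\})$. We claim that

$$2D+F''(\bar u)v^2\ge\delta\|z_v\|^2\quad\text{whenever}\quad\|z_v\|\le\frac{2\nu\tau}{\delta+\|H\|_{L^\infty(Q)}}.\tag{4.9}$$

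If this failed, we would have $2D<(\delta+\|H\|_{L^\infty(Q)})\|z_v\|^2\le2\nu\tau\|z_v\|$. The first inequality in (4.8) would then place $v$ in $C_{\bar u}^\tau$. The second, together with (4.6), would give $2D+F''(\bar u)v^2\ge\mathcal F''(\bar u)v^2\ge\delta\|z_v\|^2$, a contradiction.

Now let $w=y_u-\bar y$ satisfy $\|w\|+\|w\|_{L^\infty(Q)}\le\varepsilon$. Then $u\in\mathcal A$, and Lemma 2.4 gives $\|z_v\|=(1+o(1))\|w\|$ as $\varepsilon\to0$, uniformly in $u$. So (4.9) applies for small $\varepsilon$. By the convexity of $j$ and (2.7),

$$2\big(J(u)-J(\bar u)\big)\ge2D+F''(\bar u)v^2+o(\|w\|^2)\ge(\delta+o(1))\|w\|^2,$$

which proves (4.7). ∎

### 4.2. Case II: pointwise constraints, $p=\infty$

Let $\mathcal T$ be the set of $v\in\mathcal U$ such that, for every $i$, $v_i\ge0$ a.e. on $\{\bar u_i=-\gamma_i\}$ and $v_i\le0$ a.e. on $\{\bar u_i=\gamma_i\}$. The two cones are now

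$$C_{\bar u}=\{v\in\mathcal T:J'(\bar u;v)=0\},\qquad C^\tau_{\bar u}=\{v\in\mathcal T:J'(\bar u;v)\le\tau\|z_v\|\}.$$

For $v\in\mathcal T$, Lemma 3.1 gives $\bar\eta_iv_i\ge0$ a.e., so all integrands in (3.2) are nonnegative.

**Theorem 4.3** *Let Assumption 2.1 hold and $p=\infty$. If $\bar u$ is a local minimizer of* (P), *then $F''(\bar u)v^2\ge0$ for all $v\in C_{\bar u}$.*

*Proof.* For $v\in C_{\bar u}$, all integrands in (3.2) vanish. Define $v^\rho$ as in (4.3), and in addition set $v_i^\rho=0$ where $|\bar u_i+\rho v_i|>\gamma_i$. Then $u^\rho=\bar u+\rho v^\rho$ belongs to $\mathcal U_{ad}$, satisfies $|u_i^\rho|=\bar\lambda_iu_i^\rho$, and tends to $\bar u$ in $\mathcal U$.

Since $v\in\mathcal T$, we have $v^\rho\to v$ almost everywhere, and hence in $L^2(0,\infty)^m$ by dominated convergence. This suffices for the derivation of (4.5) with $h^\rho=\rho v^\rho$. The sum in (4.5) is zero because $\bar\eta_iv_i^\rho=0$. Divide by $\rho^2$ and let $\rho\to0$. ∎

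**Theorem 4.4** *Let Assumption 2.1 hold and $p=\infty$. Let $\bar u\in\mathcal U_{ad}\cap\mathcal A$ be stationary, and suppose that $F''(\bar u)v^2\ge\delta\|z_v\|^2$ on $C_{\bar u}^\tau$ for some $\delta,\tau>0$. Then for every $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that* (4.7) *holds.*

*Proof.* For $u\in\mathcal U_{ad}$ we have $v=u-\bar u\in\mathcal T$, and so $D=J'(\bar u;v)\ge0$. If (4.9) failed with $\nu=1$, then $D<\tau\|z_v\|$ as before. Thus $v\in C_{\bar u}^\tau$ and $2D+F''(\bar u)v^2\ge\delta\|z_v\|^2$, a contradiction. The last paragraph of the proof of Theorem 4.2 now applies unchanged. ∎
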